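\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bph}{\bm\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimal time synchronization with time-varying couplings:
the bang-bang property and the shape of the uncontrolled region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimal time exact synchronization for heat equations with bounded couplings that depend on space and time. The couplings have equal row sums, and the controls act on all differences of components. Time optimal null control of one heat equation with a potential $a(x,t)$ is a special case. The domain is smooth and of dimension at least two, the control region is separated from the rest of it by a smooth compact hypersurface, and the controls are bounded in $L^p(0,+\infty;L^2)$ with $2\le p\le\infty$. We prove that optimal controls are bang-bang for all such couplings if and only if every component of the uncontrolled region is a ball. The same condition characterizes uniqueness, the equivalence with the minimal norm problem, and the continuity of the minimal norm in time. In every other geometry, all four properties fail for some smooth and arbitrarily small scalar potential.
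\end{abstract}

\section{Introduction}

\subsection{Synchronization and control}

Exact synchronization asks for a control that makes all components of a system equal in finite time, so that they stay equal once the control is switched off. Li and Rao \cite{LR} introduced this notion for wave equations. Wang and Yan \cite{WY} posed the corresponding minimal time problem for heat equations coupled by a constant matrix. They showed that the optimal control, when it exists, is unique, uses its whole bound, and is a minimal norm control. Their proof translates a trajectory in time. Time invariance is also the basis of the theory of time optimal null controls for one equation (see \cite{Fa,MS,W,WZ,PWZ}).

Time invariance is lost when a nonlinear network is linearized along a synchronous motion. For bounded potentials $a(x,t)$, observability from measurable sets is known \cite{PW,PWZ,MWZ}, and it gives the bang-bang property of minimal norm controls \cite{PW}. It does not settle the minimal time problem. Wang, Xu and Zhang \cite{WXZ} obtained the bang-bang property for that problem when two spaces of adjoint states coincide. They verified this for $a=a_1(x)+a_2(t)$ and left general potentials open \cite[Remark 1.2]{WXZ}. We show that the answer is decided by the shape of the uncontrolled region.

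\subsection{Formulation of the problem}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. Let $n\ge2$, $B\in\R^{n\times m}$ and $A\in L^\infty(\Omega\times(0,+\infty);\R^{n\times n})$. The controlled system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\bm y_t-\Delta\bm y+A(x,t)\bm y=\chi_\omega B\bm u&\mbox{in }\Omega\times(0,+\infty),\\
\bm y=\bm0&\mbox{on }\partial\Omega\times(0,+\infty),\\
\bm y(0)=\bm y_0\in L^2(\Omega)^n.&
\end{array}\right.
\end{equation}
Define the matrix $D$ by $D\bm y=(y_1-y_2,\dots,y_{n-1}-y_n)^\top$, and let $S\triangleq\{\bm y\in L^2(\Omega)^n:D\bm y=\bm0\}$. Fix $p\in[2,\infty]$, with conjugate exponent $q$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ in space, and $\|\cdot\|_p$ for the norm of $L^p$ in time with values in $L^2$.

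A control $\bm u\in L^p(0,+\infty;L^2(\Omega)^m)$ is \emph{admissible at time $T$} if $\bm u=\bm0$ and $\bm y\in S$ on $[T,+\infty)$. For $M>0$ and $T>0$, consider the problems
\begin{align*}
(TP)_M^{\bm y_0}\quad&T(M,\bm y_0)\triangleq\inf\{T:\mbox{some $\bm u$ with $\|\bm u\|_p\le M$ is admissible at }T\},\\
(NP)_T^{\bm y_0}\quad&N(T,\bm y_0)\triangleq\inf\{\|\bm u\|_p:\bm u\mbox{ is admissible at }T\}.
\end{align*}
We use the following terms.
\begin{description}
\item[$(a_1)$] A control is \emph{optimal} for one of these problems if it attains the infimum.
\item[$(a_2)$] As in \cite{WXZ}, an optimal control $\bm u$ of $(TP)_M^{\bm y_0}$ is \emph{bang-bang} for $p=\infty$ if $\|\chi_\omega\bm u(t)\|=M$ for a.e.\ $t<T(M,\bm y_0)$. For $p<\infty$ it is bang-bang if $\|\chi_\omega\bm u\|_p=M$ and $\chi_\omega\bm u(t)\ne\bm0$ for a.e.\ such $t$.
\item[$(a_3)$] The function $N(\cdot,\bm y_0)$ is nonincreasing. Its limit at $+\infty$ is denoted by $M(\bm y_0)$.
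\end{description}

\subsection{Aim, motivation and hypotheses}

{\bf Aim} We determine the pairs $(\Omega,\omega)$ for which the conclusions of \cite{WY}, and the bang-bang property, hold for all bounded couplings.

\medskip
\noindent{\bf Motivation} Characterizations of the optimal time rest on the equation $N(T,\bm y_0)=M$. For a time-varying system, finishing slightly before $T$ could cost much more than finishing at $T$. The equation would then have no solution for a whole interval of bounds $M$. We want to know when this occurs.

\medskip
\noindent{\bf Hypotheses} The following are assumed throughout.
\begin{itemize}
\item[$(G)$] The set $\partial\omega\cap\Omega$ is a compact $C^\infty$ hypersurface, and $\omega$ lies locally on one side of it.
\item[$(R)$] We have $\operatorname{rank}DB=n-1$. The coupling $A$ belongs to the class $\mathcal A$ of bounded matrix functions whose $n$ row sums are equal at a.e.\ $(x,t)$.
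\end{itemize}
Three comments explain their scope.
\begin{description}
\item[$(b_1)$] Hypothesis $(G)$ allows every smooth $\omega$ with $\overline\omega\subset\Omega$. It also allows $\omega$ to contain a collar of some components of $\partial\Omega$. It excludes interfaces that meet $\partial\Omega$.
\item[$(b_2)$] The row condition is that of \cite{WY}. The rank condition is stronger than the Kalman condition used there. It is necessary if (\ref{sys}) is to be synchronizable for every $A\in\mathcal A$, as $A=0$ shows.
\item[$(b_3)$] For $n=2$ and $B=(1,0)^\top$, the difference $y_1-y_2$ solves $z_t-\Delta z+az=\chi_\omega u$, where $a$ is an arbitrary bounded function. Our problem is then the one in \cite{WXZ}.
\end{description}

\subsection{Plan of the paper}

Section 2 states the results, and Section 3 collects known facts. Section 4 treats uncontrolled regions made of balls. Section 5 constructs a potential for every other geometry. Section 6 completes the proofs. The positive constants $C$ and $c$ may change from line to line.

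\section{Main results}

For $A\in\mathcal A$ there is a unique bounded matrix function $\widetilde A$ with $DA=\widetilde AD$. The relevant adjoint system is
\begin{equation}\label{adj}
\bph_t+\Delta\bph-\widetilde A^\top\bph=\bm0\ \mbox{ in }\Omega\times(0,T),\qquad
\bph=\bm0\ \mbox{ on }\partial\Omega\times(0,T).
\end{equation}
Put $\bm g_{\bph}\triangleq\chi_\omega B^\top D^\top\bph$. Let $\mathcal Z_T$ be the space of solutions $\bph\in C([0,T);L^2(\Omega)^{n-1})$ of (\ref{adj}) with $\|\bm g_{\bph}\|_q<\infty$. These solutions may blow up outside $\omega$ as $t\to T$.

\begin{Theorem}\label{main}
Let $d\ge2$ and $2\le p\le\infty$, and assume $(G)$ and $(R)$. The following are equivalent.
\begin{itemize}
\item[$(i)$] Every component of $\Omega\setminus\overline\omega$ is a ball.
\item[$(ii)$] For all $A\in\mathcal A$, $\bm y_0\notin S$ and $M>0$, every optimal control of $(TP)_M^{\bm y_0}$ is bang-bang.
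\item[$(iii)$] For all such $A$, $\bm y_0$ and $M$, the problem $(TP)_M^{\bm y_0}$ has at most one optimal control.
\item[$(iv)$] For all such $A$, $\bm y_0$ and $M$, every optimal control of $(TP)_M^{\bm y_0}$ is optimal for $(NP)_{T(M,\bm y_0)}^{\bm y_0}$.
\item[$(v)$] For all such $A$ and $\bm y_0$, the function $N(\cdot,\bm y_0)$ is continuous on $(0,+\infty)$.
\end{itemize}
\end{Theorem}

The next two theorems describe the two alternatives, under the same hypotheses.

\begin{Theorem}\label{pos}
Suppose that every component of $\Omega\setminus\overline\omega$ is a ball. Let $A\in\mathcal A$ and $\bm y_0\notin S$.
\begin{itemize}
\item[$(i)$] $N(\cdot,\bm y_0)$ is a decreasing homeomorphism from $(0,+\infty)$ onto $(M(\bm y_0),+\infty)$. The problem $(TP)_M^{\bm y_0}$ has an optimal control exactly when $M>M(\bm y_0)$, and this control is unique.
\item[$(ii)$] $T^*$ and $\bm u^*$ are the optimal time and control if and only if $M=N(T^*,\bm y_0)$ and $\bm u^*$ is optimal for $(NP)_{T^*}^{\bm y_0}$. In that case there is $\bph\in\mathcal Z_{T^*}$, with $\|\bm g_{\bph}\|_q=1$ and $\bm g_{\bph}(t)\ne\bm0$ for all $t<T^*$, such that
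\[
\bm u^*(t)=M\|\bm g_{\bph}(t)\|^{q-2}\bm g_{\bph}(t)\quad\mbox{for a.e. }t\in(0,T^*).
\]
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{neg}
Suppose that some component of $\Omega\setminus\overline\omega$ is not a ball. Let $A_0\in\mathcal A$ be constant, and let $T>0$, $r\in\mathbb N$ and $\eps>0$. There is a real function $a\in C^\infty(\overline\Omega\times\R)$, with $\|a\|_{C^r}<\eps$ and $a=0$ for $t\notin(T-\eps,T)$, such that the following holds for $A=A_0+aI$. For every $\delta>0$ there is $\bm y_0$ with
\begin{equation}\label{jump}
N(T,\bm y_0)<\delta\qquad\mbox{and}\qquad N(T',\bm y_0)>1\ \mbox{ for all }T'<T.
\end{equation}
The function $a$ and the state $\bm y_0$ can be chosen independently of $p\in[2,\infty]$.
\end{Theorem}

\begin{Remark}\label{rem}
$(a)$ A component that is a ball cannot touch $\partial\Omega$, by $(G)$. So Theorem \ref{neg} applies to every smooth $\omega$ with $\overline\omega\subset\Omega$. It also applies when the uncontrolled region is a tiny, nearly round ellipsoid. Enlarging $\omega$ can therefore destroy property $(ii)$ of Theorem \ref{main}.

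$(b)$ In the setting of $(b_3)$, the condition $Y_{T,q}=Z_{T,q}$ of \cite{WXZ} says that each $\bm g_{\bph}$ with $\bph\in\mathcal Z_T$ is an $L^q$ limit of observations of solutions continuous on $[0,T]$. For $1\le q\le2$, it holds for all $T$ and all bounded potentials if and only if $(i)$ of Theorem \ref{main} holds. This is shown at the end of Section 6.

$(c)$ Several of our tools come from earlier work. The weight in Section 4 is the limiting Carleman weight of Dard\'e and Ervedoza \cite{DE}, who used it to study reachable states and noted that their estimate extends to balls. The wave packets in Section 5 follow H\"ormander's proof that pseudoconvexity is necessary for Carleman estimates \cite[Section 28.2]{H}. Potentials adapted to one prescribed solution appear in \cite{AB,Me,DZZ}. Here a single real potential must serve a solution and an adjoint solution at once. For this we use algebraic solvability in the sense of Gromov \cite[Section 2.3.8]{Gr}, as applied to control in \cite{CL}. Balls are recognized by an isotropic Hessian, as in \cite{We}.
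\end{Remark}

\section{Preliminaries}

From now on $s\triangleq T-t$. We fix a smooth function $\vartheta:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,+\infty)$.

\subsection{Known estimates}

\begin{Lemma}\label{known}
Let $\widetilde A$ be bounded and $t_1<t_2$. Let $\bph\in C([t_1,t_2];L^2(\Omega)^{n-1})$ solve (\ref{adj}) on this interval.
\begin{itemize}
\item[$(i)$] If $r\le1$ and $\{|x'-x|<r,\ t<t'<t+r^2\}\subset\Omega\times(t_1,t_2)$, then $(|\bph|+r|\nabla\bph|)(x,t)$ is at most $C$ times the mean of $|\bph|$ over this cylinder. Only the equation in the cylinder is needed.
\item[$(ii)$] $\|\bph(t_1)\|\le C\int_{t_1}^{t_2}\|\chi_\omega\bph\|\,dt$, with $C$ independent of $\bph$.
\item[$(iii)$] If $\bph(t_1)=\bm0$, then $\bph(t_2)=\bm0$.
\item[$(iv)$] If $\chi_\omega\bph(t_1)=\bm0$, then $\bph(t_1)=\bm0$.
\end{itemize}
\end{Lemma}

Part $(i)$ is interior parabolic regularity. Part $(ii)$ follows from $(i)$ and the observability inequality of \cite{FI} on a smaller cylinder; see \cite{DZZ} for systems. Part $(iii)$ is in \cite{BT}. Part $(iv)$ is space-like unique continuation \cite{EFV}. Its proof uses only the inequality $|\bph_t+\Delta\bph|\le C|\bph|$ and applies to vector functions, as in \cite[Section 4]{ESS}. We also use $(i)$ and $(iii)$ with time reversed.

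Two more results are needed in Section 5. First, for $0<t\le1$ the Dirichlet heat kernel of $\Omega$ satisfies, up to the boundary,
\begin{equation}\label{kernel}
|\partial_t^i\partial_x^\alpha\partial_{x'}^\beta\mathcal H(t,x,x')|\le Ct^{-(d+2i+|\alpha|+|\beta|)/2}e^{-c|x-x'|^2/t}.
\end{equation}
See \cite{EI}; derivatives in $x'$ follow by symmetry and the semigroup law. The second result is a special case of the local estimates in \cite[Theorems 1 and 2]{Li}.

\begin{Lemma}\label{lieb}
Let $G$ be a smooth bounded domain and $0<\eps\le1$. Suppose that $|U|\le C_0$ and
\[
\big|\operatorname{div}\big((|\nabla U|^2+\eps)^{d/2}\nabla U\big)\big|\le C_0(1+|\nabla U|)^{d}\quad\mbox{in }G,
\]
and that $U=0$ or $\partial_\nu U=0$ on each component of $\partial G$. Then $\|U\|_{C^{1,\alpha}(\overline G)}\le C$, where $\alpha>0$ and $C$ depend only on $G$ and $C_0$.
\end{Lemma}

\subsection{Transformation of the problems}

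The function $\bm z=D\bm y$ solves
\begin{equation}\label{red}
\bm z_t-\Delta\bm z+\widetilde A\bm z=\chi_\omega DB\bm u,\qquad\bm z|_{\partial\Omega}=\bm0,\qquad\bm z(0)=\bm z_0\triangleq D\bm y_0.
\end{equation}
A control vanishing after $T$ is admissible at $T$ exactly when $\bm z(T)=\bm0$. By duality, this means that
\begin{equation}\label{pair}
\langle\bm z_0,\bph(0)\rangle+\int_0^T\langle\bm u,\bm g_{\bph}\rangle\,dt=0
\end{equation}
for all solutions $\bph$ of (\ref{adj}) that are continuous on $[0,T]$. In particular, (\ref{pair}) holds for all $\bph\in\mathcal Z_T$ if $\bm u$ is admissible at some $T'<T$. The central question is whether it holds for all $\bph\in\mathcal Z_T$ when $\bm u$ is admissible only at $T$. Note that $|\bm g_{\bph}|$ is comparable to $|\chi_\omega\bph|$, by $(R)$.

\begin{Lemma}\label{dual}
Let $\bm y_0\notin S$. The problem $(NP)_T^{\bm y_0}$ has an optimal control, and
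\begin{equation}\label{sup}
N(T,\bm y_0)=\sup\{-\langle\bm z_0,\bph(0)\rangle:\|\bm g_{\bph}\|_q\le1\}\in(0,+\infty),
\end{equation}
where $\bph$ runs over the solutions continuous on $[0,T]$. The function $N(\cdot,\bm y_0)$ is right continuous and tends to $+\infty$ at $0$.
\end{Lemma}

\begin{proof}
By Lemma \ref{known}$(ii)$, the functional $\bm g_{\bph}\mapsto-\langle\bm z_0,\bph(0)\rangle$ is bounded on a subspace of $L^q(0,T;L^2(\Omega)^m)$. By (\ref{pair}), its bounded extensions are the admissible controls. The Hahn--Banach theorem gives existence and (\ref{sup}). Positivity follows from backward uniqueness.

Suppose that $T_i\downarrow T\ge0$ and that $N(T_i,\bm y_0)$ is bounded. A weak-$*$ limit of optimal controls vanishes after $T$ and gives $\bm z(t)=\bm0$ for all $t\ge T$. For $T>0$ this proves right continuity. For $T=0$ it contradicts $\bm z_0\ne\bm0$.
\end{proof}

\section{Uncontrolled regions made of balls}

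This section proves the following proposition.

\begin{Proposition}\label{nocharge}
Suppose that every component of $\Omega\setminus\overline\omega$ is a ball. Then (\ref{pair}) holds for every $\bph\in\mathcal Z_T$ and every control admissible at $T$.
\end{Proposition}

There are finitely many components. Fix one of them, say $G=\{|x|<R\}$, and take $R'>R$ with $\{R<|x|\le R'\}\subset\omega$. Put
\[
\rho\triangleq\exp\frac{R^2-|x|^2}{4s}.
\]
We show that $\bm z$ decays in $G$ at the same rate at which $\bph$ can grow. Extend $\bm z$ by zero after $T$, and write $\bm z_\eps(t)=\bm z(t+\eps)$. Define $\bm u_\eps$ and $\widetilde A_\eps$ in the same way.

\subsection{Decay of the state}

\begin{Lemma}\label{decay}
If $\bm u$ is admissible at $T$, then $s^{-1}\rho\bm z_\eps$ is bounded in $L^p(0,T;L^2(G))$, uniformly for small $\eps>0$.
\end{Lemma}

\begin{proof}
Step 1. We prove a Carleman estimate.

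Let $L=\partial_t-\Delta$, $\lambda=6/R^2$, $\alpha=\lambda-1/(4s)$ and $e^\psi=\rho e^{\lambda|x|^2}$. Let $\bm v$ have compact support in $\{|x|\le R',\ 0<s\le s_0\}$, and put $\bm f=e^\psi\bm v$. Then $e^\psi L\bm v=\mathcal D\bm f-\mathcal S\bm f$, where
\[
\mathcal D=\partial_t+4\alpha x\cdot\nabla+2d\alpha,\qquad
\mathcal S=\Delta+\Big(4\lambda^2-\frac{2\lambda}s\Big)|x|^2+\frac{R^2}{4s^2}.
\]
The operator $\mathcal D$ is skew-symmetric, $\mathcal S$ is symmetric, and
\[
[\mathcal D,\mathcal S]=-8\alpha\mathcal S+\big(6\lambda s^{-2}+O(s^{-1})\big)|x|^2+2\lambda R^2s^{-2}.
\]
For small $s_0$, the middle term is nonnegative and
$|\mathcal S\bm f|^2-8\alpha\,\mathcal S\bm f\cdot\bm f\ge-16\alpha^2|\bm f|^2\ge-s^{-2}|\bm f|^2$. Hence
\begin{equation}\label{carl}
\iint|e^\psi L\bm v|^2\ge\iint\big(|\mathcal D\bm f|^2+11s^{-2}|\bm f|^2\big).
\end{equation}
We also have $\frac d{dt}(s^{-1}\|\bm f\|^2)=s^{-2}\|\bm f\|^2+2s^{-1}\langle\mathcal D\bm f,\bm f\rangle$. Therefore
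\begin{equation}\label{trace}
\sup_t s^{-1}\|\bm f\|^2\le\iint\big(|\mathcal D\bm f|^2+2s^{-2}|\bm f|^2\big).
\end{equation}

Step 2. We apply it to $\bm z_\eps$.

Let $\chi$ be a cutoff equal to $1$ near $\overline G\times\{s\le s_0/2\}$ and vanishing for $|x|\ge R'$ or $s\ge s_0$. Put
\[
\bm F_\eps=\chi\chi_\omega DB\bm u_\eps+[L,\chi]\bm z_\eps.
\]
The weight $e^\psi$ is bounded on the support of $\bm F_\eps$. Since $\bm z\in C([T/2,T];H^1_0)$, the norms $\|\bm F_\eps\|_p$ are bounded.

Let $\varpi(r)=r/(1+r)^2$ and $0<h<s_0/2$, and take $\bm v=\varpi(s/h)\chi\bm z_\eps$. This function vanishes for $s\le\eps$. As $|r\varpi'|\le\varpi$, we have $|L\bm v|\le2|\bm v|/s+\varpi(s/h)|\bm F_\eps|$ for small $s_0$. The first term is absorbed in (\ref{carl}). Using $s$ as the time variable and evaluating (\ref{trace}) at $s=h$, we get
\[
h^{-2}\|(\rho\bm z_\eps)(h)\|^2_{L^2(G)}\le C\int_0^\infty\varpi(r)^2\|\bm F_\eps(rh)\|^2\,dr.
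\]
Take the $L^{p/2}$ norm in $h$. Since $\int_0^\infty\varpi^2r^{-2/p}\,dr<\infty$, Minkowski's inequality gives the bound for $s<s_0/2$. For larger $s$ it is obvious.
\end{proof}

\subsection{Growth of the adjoint state}

\begin{Lemma}\label{growth}
If $\bph\in\mathcal Z_T$, then $s\rho^{-1}\bph\in L^q(0,T;L^2(G))$.
\end{Lemma}

\begin{proof}
Use $s$ as the time variable, and put $\bph^\eps(s)=\bph(s+\eps)$. For small $s_0$ let
\[
\bm v=\vartheta\Big(\frac{|x|-R}{2s}\Big)\vartheta\Big(\frac s{s_0}\Big)\bph^\eps,\qquad
\bm f=\rho^{-1}\bm v,\qquad\bm F=\rho^{-1}(\partial_s-\Delta)\bm v.
\]
The function $\rho^{-1}$ is bounded on the support of $\bm v$. So $\|\bm f(s)\|$ is bounded for each $\eps$. A computation gives
\[
\bm F=\Big(\partial_s+\frac xs\cdot\nabla+\frac d{2s}-\Delta-\frac{R^2}{4s^2}\Big)\bm f.
\]
Let $\widehat{\bm f}(\xi,s)$ be the unitary Fourier transform of $x\mapsto s^{d/2}\bm f(sx,s)$, and define $\widehat{\bm F}$ likewise. For $0<h<s_0$, the function $\bm w=e^{-h/s}\widehat{\bm f}$ solves
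\[
\partial_s\bm w+s^{-2}\big(|\xi|^2-R^2/4-h\big)\bm w=e^{-h/s}\widehat{\bm F}.
\]
It vanishes at $s=s_0$ and tends to zero in $L^2$ as $s\to0$. Integrate from $0$ where the coefficient is nonnegative, and from $s_0$ elsewhere. This gives $\|\bm w(h)\|\le\int e^{-h/s}\|\bm F(s)\|\,ds$, that is,
\[
h\|\bm f(h)\|\le e\int_0^\infty r^{-2}e^{-1/r}(rh)^2\|\bm F(rh)\|\,dr.
\]
Minkowski's inequality yields $\|s\bm f\|_q\le C\|s^2\bm F\|_q$, with $C$ independent of $s_0$ and $\eps$.

The first cutoff in $\bm v$ contributes $O(s^{-2}|\bph^\eps|+s^{-1}|\nabla\bph^\eps|)$ to $\bm F$, on the set $R+s\le|x|\le R+2s$. Apply Lemma \ref{known}$(i)$ there with $r=s$. The cylinders lie over $\omega$, so
\[
s^2\|\bm F(s)\|\le Cs^2\|\bm f(s)\|+\frac C{s^2}\int_{s-s^2}^s\|\chi_\omega\bph^\eps(s')\|\,ds'+C(s_0,\bph).
\]
The averaging operator here is bounded on $L^1$ and $L^\infty$, hence on $L^q$. The first term is absorbed when $s_0$ is small. Thus $\|s\bm f\|_q$ is bounded uniformly in $\eps$, and Fatou's lemma finishes the proof.
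\end{proof}

\subsection{Proof of Proposition \ref{nocharge}}

Pairing $\bm z_\eps$ with $\bph$ on $[0,T-\eps]$ gives
\[
\langle\bm z(\eps),\bph(0)\rangle+\int_0^T\langle\bm u_\eps,\bm g_{\bph}\rangle\,dt
=\int_0^T\langle\bm z_\eps,(\widetilde A_\eps-\widetilde A)^\top\bph\rangle\,dt.
\]
The left side tends to the left side of (\ref{pair}). By Lemma \ref{decay}, the contribution of a component $G$ to the right side is at most
\[
C\big\|(\widetilde A_\eps-\widetilde A)^\top s\rho^{-1}\bph\big\|_{L^q(0,T;L^2(G))}.
\]
The matrices $\widetilde A_\eps-\widetilde A$ are bounded and tend to zero in measure, and $q<\infty$. So this quantity tends to zero, by Lemma \ref{growth} and dominated convergence. The contribution of $\omega$ tends to zero in the same way, without weights. \hfill$\Box$

\section{All other uncontrolled regions}

In this section all equations are scalar, and
\[
L_1\triangleq\partial_t-\Delta,\qquad L_2\triangleq-\partial_t-\Delta.
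\]
We construct a state that tends to zero and an adjoint state that stays bounded in $\omega$, whose pairing has a nonzero limit.

\begin{Proposition}\label{charge}
Suppose that a component $G$ of $\Omega\setminus\overline\omega$ is not a ball. There are $s_2>0$, a real function $b\in C^\infty(\overline\Omega\times[T-s_2,T])$ vanishing to infinite order at $t=T$, and real functions $y_1,y_2$ with the following properties.
\begin{itemize}
\item[$(i)$] Locally in $t\in[T-s_2,T)$, each $y_j$ belongs to $L^2(H^2\cap H_0^1)\cap H^1(L^2)$, and $(L_j+b)y_j$ vanishes outside $\omega$.
\item[$(ii)$] $|(L_j+b)y_j|+|y_1|+|\chi_\omega y_2|\le Ce^{-c/s}$ for $j=1,2$.
\item[$(iii)$] $\langle y_1(t),y_2(t)\rangle\to1$ as $t\to T$.
\end{itemize}
\end{Proposition}

The functions $y_1$ and $y_2$ will have sizes $e^{-U_1/s}$ and $e^{U_2/s}$. We first find suitable exponents with $U_2>U_1$ somewhere; only this step uses that $G$ is not a ball. We then build approximate solutions and correct both with one potential. Where $y_1y_2$ is exponentially large, a negligible perturbation can change the pairing by one.

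\subsection{The weights}

Write $\Gamma_D=\partial G\cap\Omega$ and $\Gamma_N=\partial G\cap\partial\Omega$. These are disjoint compact hypersurfaces, and only $\Gamma_N$ can be empty. Let $\nu$ be the outer normal of $G$. For a function $U$, put
\[
W[U]\triangleq\nabla^2U+\tfrac12I,
\]
regarded also as a quadratic form.

\begin{Lemma}\label{weights}
There are $U_1,U_2\in C^\infty(\R^d)$ and $\delta_0>0$ such that the sets $G_i\triangleq G\cup\{\dist(\cdot,\Gamma_D)<i\delta_0\}$, $i=1,2$, are smooth, $G_2\setminus\overline G\subset\omega$, and the following hold.
\begin{itemize}
\item[$(a)$] For $j=1,2$ and each point of $\overline{G_2}$, there is $\xi\in\R^d\setminus\{0\}$ with
\begin{equation}\label{nonconvex}
|\xi|^2=|\nabla U_j|^2+U_j,\qquad
(-1)^j\big(W[U_j](\xi,\xi)+W[U_j](\nabla U_j,\nabla U_j)\big)>0.
\end{equation}
\item[$(b)$] $U_1>0$ on $\overline{G_2}$, and $U_2<0$ on $\overline{G_2\setminus G}$.
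\item[$(c)$] $(-1)^j\partial_\nu U_j<0$ on $\Gamma_N$.
\item[$(d)$] $U_2>U_1$ somewhere in $G$. There is $\Xi\in C_c^\infty(\Omega;\R^d)$, pointing into $G_2$ on $\partial G_2\cap\Omega$, with $(1+\Xi\cdot\nabla)(U_2-U_1)>0$ on $\overline{G_2}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Step 1. We solve an auxiliary elliptic problem.

For $0<\eps\le1$ let
\[
\mathsf a(\xi)=I+\frac{d\,\xi\otimes\xi}{|\xi|^2+\eps},\qquad
\mathcal G[U]=\tr\big(\mathsf a(\nabla U)W[U]\big).
\]
The eigenvalues of $\mathsf a$ lie in $[1,d+1]$. For $0\le\theta\le1$ consider
\begin{equation}\label{aux}
\tr\big(\mathsf a(\nabla U)\nabla^2U\big)=-\tfrac\theta2\tr\mathsf a(\nabla U)\ \mbox{ in }G,\qquad
U|_{\Gamma_D}=0,\qquad\partial_\nu U|_{\Gamma_N}=0.
\end{equation}
By \cite[Lemma 1.1]{FI}, there is $g\in C^2(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline G$. For large $\lambda$ and $C$, the function $C(\max e^{\lambda g}-e^{\lambda g})$ is an upper barrier for (\ref{aux}), viewed as a linear problem. So $0\le U\le C_0$, uniformly in $\eps$ and $\theta$.

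The left side of the equation, multiplied by $(|\nabla U|^2+\eps)^{d/2}$, is the divergence in Lemma \ref{lieb}. Thus solutions are uniformly bounded in $C^{1,\alpha}(\overline G)$. The Leray--Schauder theorem and Schauder estimates give a solution $U\in C^\infty(\overline G)$ for $\theta=1$. It satisfies $\mathcal G[U]=0$.

Take a smooth function that equals $\dist(\cdot,\Gamma_D)$ near $\Gamma_D$, is positive off $\Gamma_D$, and is constant near $\Gamma_N$. A small multiple of it is a lower barrier. Hence $U\ge c\dist(\cdot,\Gamma_D)$, uniformly in $\eps$. With the $C^{1,\alpha}$ bound, this gives $U+|\nabla U|^2\ge c$ on $\overline G$. We fix $\eps$ so small that
\begin{equation}\label{qpos}
U+|\nabla U|^2/d>\eps\quad\mbox{on }\overline G.
\end{equation}

Step 2. We show that any function $U$ satisfies (\ref{nonconvex}), in place of $U_j$, at each point where the inequality (\ref{qpos}) holds, $W[U]\ne0$ and $(-1)^j\mathcal G[U]\ge0$.

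Let $W=(-1)^jW[U]$. Its largest eigenvalue $\lambda_+$ is positive, since $W\ne0$ and $\tr(\mathsf aW)\ge0$. Let $\xi$ be a corresponding eigenvector with $|\xi|^2=|\nabla U|^2+U$. If $W\ge0$, the claim is clear. Otherwise $\tr W<(d-1)\lambda_+$, and so
\[
W(\nabla U,\nabla U)\ge-\frac{|\nabla U|^2+\eps}d\tr W>-\frac{d-1}d(|\nabla U|^2+\eps)\lambda_+.
\]
Therefore $W(\xi,\xi)+W(\nabla U,\nabla U)>\lambda_+(U+|\nabla U|^2/d-\eps)>0$.

Step 3. We perturb the solution of Step 1.

Suppose that $W[U]\equiv0$. Then $U=(R^2-|x-x_0|^2)/4$ for some $x_0$ and $R$. The Neumann condition would fail at a point of $\Gamma_N$ farthest from $x_0$. So $\Gamma_N$ is empty and $G$ is a ball, which is excluded. Hence $W[U]\ne0$ on some closed ball $\mathbb B\subset G$.

The linearization $\mathcal G'$ of $\mathcal G$ at $U$ is elliptic and has no term of order zero. Take a smooth $g_0\ge0$, $g_0\not\equiv0$, supported in $\mathbb B$. Solve
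\begin{align*}
\mathcal G'V_0&=-g_0,&V_0|_{\Gamma_D}&=0,&\partial_\nu V_0|_{\Gamma_N}&=0,\\
\mathcal G'V_1&=1,&V_1|_{\Gamma_D}&=-1,&\partial_\nu V_1|_{\Gamma_N}&=-1.
\end{align*}
By the maximum principle and Hopf's lemma, $V_0>0$ on $\overline G\setminus\Gamma_D$ and $\partial_\nu V_0<0$ on $\Gamma_D$. Let $\Xi$ be the inward normal field of a thin two-sided collar of $\Gamma_D$, multiplied by a cutoff. Then $(1+\Xi\cdot\nabla)V_0>0$ on $\overline G$. For small $\delta>0$ the same holds for $V=V_0+\delta V_1$, and $V>0$ on $\mathbb B$.

Put $U_j=U+(-1)^j\lambda V$ with $\lambda>0$ small. On $\overline G\setminus\mathbb B$ we have $(-1)^j\mathcal G[U_j]=\lambda\delta+O(\lambda^2)>0$, so Step 2 gives (\ref{nonconvex}). On $\mathbb B$, Step 2 applies to $U$ with both signs, and (\ref{nonconvex}) follows by continuity. Also $U_2=-\lambda\delta$ on $\Gamma_D$. Since $V\le C\dist(\cdot,\Gamma_D)-\delta$, we have $U_1>0$ on $\overline G$. Property $(c)$ is clear. All these inequalities are strict. It remains to extend the $U_j$ smoothly and take $\delta_0$ small.
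\end{proof}

We set
\[
\rho_1\triangleq e^{-U_1/s},\qquad\rho_2\triangleq e^{U_2/s}.
\]
In the variable $\tau=(-1)^js$, we have $L_j=\partial_\tau-\Delta$ and $\rho_j=e^{U_j/\tau}$.

Below, $\partial^\alpha$ denotes a derivative in $(x,t)$. For a weight $\varrho$, we write $f\in\Sigma(\varrho)$ if each derivative satisfies $|\partial^\alpha f|\le C_\alpha s^{-N_\alpha}\varrho$ for some $N_\alpha$. We write $f=O(s^\infty\varrho)$ if $|\partial^\alpha f|\le C_{\alpha,N}s^N\varrho$ for all $\alpha$ and $N$.

\subsection{Approximate solutions}

\subsubsection{A determinant}

For smooth nonvanishing functions $\phi_1,\phi_2$, define
\[
X=\partial_t+\nabla\log|\phi_2/\phi_1|\cdot\nabla,\qquad E=\Delta+\nabla\log|\phi_1\phi_2|\cdot\nabla.
\]
For every function $\mu$,
\[
L_1(\phi_1\mu)=\phi_1(X-E)\mu+\mu L_1\phi_1,\qquad L_2(\phi_2\mu)=-\phi_2(X+E)\mu+\mu L_2\phi_2.
\]
Taking formal adjoints, we obtain for all $w_1,w_2$
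\begin{equation}\label{identity}
\begin{split}
\phi_1L_2w_2-\phi_2L_1w_1={}&X^*(\phi_2w_1+\phi_1w_2)+E^*(\phi_2w_1-\phi_1w_2)\\
&+w_2L_1\phi_1-w_1L_2\phi_2.
\end{split}
\end{equation}

Let $E_0=E$ and $E_{i+1}=[X,E_i]$. Each $E_i$ is a combination of the $d_*=d(d+3)/2$ operators $\partial_x^\alpha$ with $1\le|\alpha|\le2$. Its coefficients are polynomials in the quotients $\partial^\beta\phi_j/\phi_j$. Let $\mathfrak d$ be the determinant of the coefficients of $E_1,\dots,E_{d_*}$.

Fix $l$ so large that $(\phi_1\phi_2)^l\mathfrak d$ is a polynomial in the derivatives of $\phi_1,\phi_2$, divisible by $\phi_1\phi_2$. It is homogeneous of degree $l$ in each of the two functions. Replace all time derivatives in it by spatial derivatives, as if $L_j\phi_j=0$. The result is a polynomial $\mathfrak p$ in the spatial derivatives up to some order $k$.

\begin{Lemma}\label{nonzero}
The polynomial $\mathfrak p$ is not zero.
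\end{Lemma}

\begin{proof}
Take $\phi_1=1$ and $\phi_2=1+\lambda g$, where $g$ is a polynomial with $L_2g=0$. For $i\ge1$,
\[
E_i=2\lambda\Big(\nabla\partial_t^ig\cdot\nabla-\sum_{r,r'}(\partial_t^{i-1}g_{x_rx_{r'}})\partial_{x_r}\partial_{x_{r'}}\Big)+O(\lambda^2).
\]
So it suffices to make the Wronskian of the $d_*$ functions $g_{x_rt}(0,t)$ and $g_{x_rx_{r'}}(0,t)$, $r\le r'$, nonzero at $t=0$. Arbitrary polynomial values of $g$ and $g_{x_1}$ on $\{x_1=0\}$ determine a polynomial solution. These data prescribe $g(0,t)$ and all the listed functions except $g_{x_1x_1}(0,t)$, independently. Since $g_{x_1x_1}=-g_t-\sum_{r\ge2}g_{x_rx_r}$, that function can be prescribed through $g(0,t)$. Thus the $d_*$ functions can be $1,t,\dots,t^{d_*-1}$.
\end{proof}

\subsubsection{Wave packets}

Let $d_\partial(x)=\dist(x,\partial\Omega)$ and $\kappa=1/(4k+4)$. For a small $s_1>0$, put
\[
Q\triangleq\{(x,t):x\in\overline{G_2},\ 0<s\le s_1,\ d_\partial(x)\ge s^{1+\kappa}\}.
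\]

\begin{Lemma}\label{packet}
Let $j\in\{1,2\}$, $P=(x_0,t_0)\in Q$ and $h=T-t_0$. There is a linear map from real arrays $\mathbf c=(c_\alpha)_{|\alpha|\le k}$ to real smooth functions $\beta=\beta^j_{P,\mathbf c}$ that vanish on $\partial\Omega$ and are supported in $h/2<s<2h$. Uniformly in $P$ and $|\mathbf c|\le1$,
\begin{gather}
|\partial^\alpha\beta|\le C_\alpha s^{-C-2|\alpha|}\rho_j,\qquad L_j\beta=O(s^\infty\rho_j),\label{size}\\
h^{|\alpha|}\frac{\partial_x^\alpha\beta}{\rho_j}(P')=c_\alpha+O(h^{1/2})\quad\mbox{for }|\alpha|\le k,\ |P'-P|\le h^3.\label{jets}
\end{gather}
\end{Lemma}

\begin{proof}
Step 1. We find a Gaussian solution whose modulus touches $\rho_j$ from below.

Let $\sigma=(-1)^j$, $r=\tau/h$ and $\theta(x,r)=U_j(x)/r$. Then $\rho_j=e^{\theta/h}$, and $P$ corresponds to $(x_0,\sigma)$. Take $\xi$ from (\ref{nonconvex}), and put $\zeta=\nabla\theta(x_0,\sigma)+i\xi$. Let $H=H_1+iH_2$ be a complex symmetric matrix. Let $\Theta$ be the solution, quadratic in $x$, of
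\[
\Theta_r=\nabla\Theta\cdot\nabla\Theta,\qquad
\Theta(x,\sigma)=\theta(x_0,\sigma)+\zeta\cdot(x-x_0)+\tfrac12H(x-x_0,x-x_0).
\]
Let $\mathsf m(r)$ solve $\mathsf m'=\mathsf m\Delta\Theta$ with $\mathsf m(\sigma)=1$. Both exist for $r$ near $\sigma$, and $u=\mathsf me^{\Theta/h}$ solves $L_ju=0$.

At $(x_0,\sigma)$ we have $\re\Theta_r=|\nabla U_j|^2-|\xi|^2=\theta_r$. So $\theta-\re\Theta$ vanishes there with its gradient. On a vector $(Z-2\mathsf t\nabla\theta,\mathsf t)$, the Hessians of $\re\Theta$ and $\theta$ take the values
\begin{gather*}
H_1(Z,Z)-4\mathsf tH_2(Z,\xi)-4\mathsf t^2H_1(\xi,\xi),\\
\sigma\nabla^2U_j(Z,Z)+2\mathsf t\,\mathsf v\cdot Z+\sigma\mathsf t^2\big(4\nabla^2U_j(\nabla U_j,\nabla U_j)+4|\nabla U_j|^2+2U_j\big),
\end{gather*}
respectively, where $\mathsf v=\nabla\theta_r-2\nabla^2\theta\,\nabla\theta$. Choose $H_1=\sigma\nabla^2U_j-\delta I$, and choose $H_2$ with $H_2\xi=-\mathsf v/2$. The second value minus the first is
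\[
\delta|Z|^2+4\mathsf t^2\big(\sigma W[U_j](\xi,\xi)+\sigma W[U_j](\nabla U_j,\nabla U_j)-\delta|\xi|^2\big).
\]
By (\ref{nonconvex}), this is positive definite for small $\delta>0$. Hence
\begin{equation}\label{touch}
\re\Theta\le\theta-c\big(|x-x_0|^2+|r-\sigma|^2\big)
\end{equation}
near $(x_0,\sigma)$. By compactness, the constant, the size of the neighborhood and the bound on $H$ can be taken independent of $x_0$.

Replacing $\zeta$ by $\zeta+i\eta$, for small $\eta\in\R^d$, gives a smooth family $u_\eta=\mathsf m e^{\Theta_\eta/h}$.

Step 2. We restore the boundary condition.

This is needed only when $x_0$ is close to $\Gamma_N$. By Lemma \ref{weights}$(c)$, the inward normal derivative of $\re\Theta_\eta$ is then at least $c$ near $(x_0,\sigma)$. Seek a phase $\Theta^\sharp_\eta$ with the same boundary values as $\Theta_\eta$ and the opposite normal derivative. That derivative is nonzero. So the eikonal equation determines the Taylor series of $\Theta^\sharp_\eta$ in $d_\partial$. For the same reason, the transport equation
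\[
\mathsf m^\sharp_r-2\nabla\Theta^\sharp_\eta\cdot\nabla\mathsf m^\sharp-\mathsf m^\sharp\Delta\Theta^\sharp_\eta=h\Delta\mathsf m^\sharp,\qquad\mathsf m^\sharp|_{\partial\Omega}=\mathsf m,
\]
has a formal solution in powers of $d_\partial$ and $h$. Borel's lemma gives smooth functions with these expansions and boundary values, with bounds uniform in $x_0$.

Put $u^\sharp_\eta=\mathsf m^\sharp e^{\Theta_\eta^\sharp/h}$. On a small fixed neighborhood, $\re\Theta_0^\sharp\le\re\Theta-cd_\partial$. The errors in the two equations are $O(d_\partial^N+h^N)$ for every $N$, with all derivatives, and $d_\partial^Ne^{-cd_\partial/h}\le C_Nh^N$. Thus $L_ju_\eta^\sharp$ and its $\eta$-derivatives at $\eta=0$ are $O(s^\infty\rho_j)$. When $x_0$ is not close to $\Gamma_N$, put $u_\eta^\sharp=0$.

Let $\chi(x,r)$ be a cutoff of small fixed radius, equal to $1$ near $(x_0,\sigma)$. For a polynomial $\Pi$ of degree at most $2k+1$, define
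\[
\beta=\re\Big[\chi\,\Pi(-i\partial_\eta)(u_\eta-u^\sharp_\eta)\big|_{\eta=0}\Big].
\]
It vanishes on $\partial\Omega$. By (\ref{touch}), it satisfies (\ref{size}) whenever the largest modulus $|\Pi|$ of a coefficient of $\Pi$ is $O(h^{-1/2})$.

Step 3. We choose $\Pi$.

Put $Z=(x-x_0)/h$. Let $Z^*$ correspond to the mirror image of $x$ in the tangent plane at the boundary point nearest to $x_0$. At $t=t_0$ and $Z=0$, the $Z$-derivatives of order at most $k$ of $\beta/\rho_j(P)$ differ by $O(h|\Pi|)$ from those of
\begin{equation}\label{model}
\re\big[\Pi(Z)e^{\zeta\cdot Z}-\Pi(Z^*)e^{\zeta\cdot Z^*}\big].
\end{equation}
The second term is omitted if $u_\eta^\sharp=0$. For the first term the claim is clear. For the second, put $\mathsf d=d_\partial(x_0)/h$. The exponent and amplitude of $u_\eta^\sharp/\rho_j(P)$ differ from $(\zeta+i\eta)\cdot Z^*$ and $1$ by $O(h(1+\mathsf d)^2)$, together with their derivatives in $(Z,\eta)$. Both exponentials are $O(e^{-c\mathsf d})$, which absorbs all powers of $\mathsf d$.

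Let $Z_0$ be the value of $Z^*$ at $Z=0$, so that $|Z_0|\ge2h^\kappa$. Take
\[
\Pi(Z)=\Pi_1(Z)\big(1-Z\cdot Z_0/|Z_0|^2\big)^{k+1},
\]
where $\Pi_1$ has degree at most $k$ and is determined by $\partial_Z^\alpha(\Pi e^{\zeta\cdot Z})(0)=c_\alpha$. Then the second term of (\ref{model}) does not contribute, and $|\Pi|\le Ch^{-\kappa(2k+1)}\le Ch^{-1/2}$. This proves (\ref{jets}) at $P$.

In the variables $Z$ and $(t-t_0)/h^2$, the point $P'$ is at distance $O(h)$ from $P$, and the derivatives of $\beta/\rho_j(P)$ between them are $O(|\Pi|)$. Also $\rho_j(P')/\rho_j(P)=1+O(h)$. So (\ref{jets}) holds at $P'$.
\end{proof}

\subsubsection{A generic superposition}

\begin{Lemma}\label{generic}
There are $\gamma>0$ and real smooth functions $\phi_1,\phi_2$ on $\overline\Omega\times\{s>0\}$, vanishing on $\partial\Omega$, such that $\phi_j$ satisfies (\ref{size}) and
\[
\Lambda\triangleq(\phi_1\phi_2)^l\mathfrak d/(\rho_1\rho_2)^l\in\Sigma(1)
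\]
has the following property. For all $N>0$ and $0<h\le s_1$,
\begin{equation}\label{small}
\big|\{(x,t)\in Q:s\le h,\ |\Lambda|\le2s^N\}\big|\le C_Nh^{\gamma N}.
\end{equation}
\end{Lemma}

\begin{proof}
Choose points $P_i\in Q$ so that the balls with centers $P_i$ and radii $s(P_i)^3$ cover $Q$, and at most $Ch^{-C}$ of the points satisfy $s\ge h$. Let $\mathbf c_i^j$ be independent random arrays, uniformly distributed in the unit ball. Put
\[
\phi_j=\sum_i\beta^j_{P_i,\mathbf c_i^j}.
\]
Every realization satisfies (\ref{size}). Hence $\Lambda=\Lambda_0+O(s^\infty)$, where $\Lambda_0$ is the value of $\mathfrak p$ at the arrays $(\partial_x^\alpha\phi_j/\rho_j)$.

Fix $P'\in Q$ in the ball around $P_i$, and condition on all arrays except $\mathbf c_i^1$ and $\mathbf c_i^2$. By (\ref{jets}), the scaled derivatives of $(\phi_1,\phi_2)$ at $P'$ then have a bounded density, supported in a ball of bounded radius. In these variables $\Lambda_0(P')$ is a homogeneous polynomial of degree $2l$. By Lemma \ref{nonzero}, it has a coefficient of modulus at least $c$, since the scaling only enlarges coefficients.

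Along lines in a suitable direction, this polynomial has leading coefficient of modulus at least $c$. Factoring it on each line shows that $\mathbb E|\Lambda_0(P')|^{-\gamma}\le C$ for $\gamma=1/(4l)$. By Fubini's theorem, $\iint_Q|\Lambda_0|^{-\gamma}<\infty$ for some realization. Chebyshev's inequality gives (\ref{small}).
\end{proof}

We fix these functions and record two consequences.

\begin{description}
\item[$(c_1)$] Let $\chi_N=1-\vartheta(|\Lambda|/(2s^N))\in\Sigma(1)$. On its support $|\Lambda|\ge s^N$. Since $(\phi_1\phi_2)^l\mathfrak d$ is divisible by $\phi_1\phi_2$, the quantities $|\phi_j|/\rho_j$ and $|\mathfrak d|$ are bounded below there by a constant times a power of $s$. By Cramer's rule, each $\partial_{x_r}$ is there a combination of $E_1,\dots,E_{d_*}$. Also $\partial_t-X$ is a spatial vector field, and each $E_i$ lies in the left ideal generated by $X$ and $E$. So, on this support, every differential operator with coefficients in $\Sigma(\varrho)$ that annihilates constants equals $\mathsf AX+\mathsf BE$. Here $\mathsf A,\mathsf B$ are differential operators with coefficients in $\Sigma(\varrho)$.

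\item[$(c_2)$] Fix $N_1$ with $\gamma N_1>3(d+1)$. The ball of radius $s^3$ around a point of $Q$ meets $Q$ in measure at least $cs^{3(d+1)}$. By (\ref{small}), for small $s$ it contains a point where $|\Lambda|>2s^{N_1}$, and hence $|\phi_1|\ge cs^C\rho_1$. By (\ref{size}), the Taylor remainder of order $l'$ on this ball is $O(s^{l'-C}\rho_1)$. So, for a large $l'$ and after decreasing $s_1$, we have $\sum_{|\alpha|\le l'}|\partial^\alpha\phi_1|\ge cs^C\rho_1$ on $Q$. The operator
\[
\ell\triangleq\Big(\sum_{|\alpha|\le l'}|\partial^\alpha\phi_1|^2\Big)^{-1}\sum_{|\alpha|\le l'}(\partial^\alpha\phi_1)\,\partial^\alpha
\]
thus has coefficients in $\Sigma(1/\rho_1)$ on all of $Q$, and $\ell\phi_1=1$.
\end{description}

\subsection{The linearized problem}

Let $\mathcal X_N$ be the Banach space of pairs $e=(e_1,e_2)$ of measurable functions on $\Omega\times\{0<s<s_1\}$ with
\[
[e]_N\triangleq\max_{j=1,2}\ \operatorname*{ess\,sup}\frac{|e_j|}{s^N\rho_j}<\infty.
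\]

\begin{Lemma}\label{linear}
There are linear maps sending $e\in\mathcal X_0$ to a smooth function $b$ supported in $Q$ and to pairs $w$ and $\mathcal Re$, such that
\[
L_jw_j+b\phi_j=e_j-(\mathcal Re)_j\quad\mbox{in }G_1\times\{0<s<s_1/2\},\qquad j=1,2.
\]
Locally in time, $w_j\in L^2(H^2\cap H_0^1)\cap H^1(L^2)$. For every $N\ge0$,
\[
[\mathcal Re]_{N+\kappa}+[w]_{N-N_0}\le C_N[e]_N,\qquad|\partial^\alpha b|\le C_{N,\alpha}s^{N-N(\alpha)}[e]_N.
\]
The exponents $N_0$ and $N(\alpha)$ do not depend on $N$, and $N(0)\le N_0$.
\end{Lemma}

\begin{proof}
Let $[e]_N=1$. In this proof, membership of $s^N\Sigma(\varrho)$ is understood with constants independent of $e$, and with exponents in $\Sigma$ independent of $N$. We obtain $b$, $w$ and $\mathcal Re$ as sums of the terms produced in four steps.

Step 1. We smooth the data and move them away from $\partial\Omega$.

For functions extended by zero to $s\ge s_1$, put
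\[
J_jf(\tau)=\int_{\tau-\tau^2}^{\tau}\vartheta\Big(\frac{\tau-\tau'}{\tau^2}\Big)e^{(\tau-\tau')\Delta}f(\tau')\,d\tau',\qquad\tau=(-1)^js.
\]
Then $L_jJ_j=I-K_j$, where $K_j$ has a smooth kernel supported in $s^2/2\le\tau-\tau'\le s^2$. By (\ref{kernel}), this kernel is $O(s^{-d-2}e^{-c|x-x'|^2/s^2})$. Each spatial derivative costs $s^{-1}$, and each time derivative costs $s^{-2}$. For $|t-t'|\le s^2$ we have
\[
\rho_j(x',t')\le Ce^{C|x-x'|/s}\rho_j(x,t).
\]
Hence $|J_je_j|+|K_je_j|+s|\nabla K_je_j|\le C_Ns^N\rho_j$, and $K_je_j\in s^N\Sigma(\rho_j)$. We put $J_je_j$ into $w_j$.

Let $\chi_*\in\Sigma(1)$ be a cutoff supported in $Q\cap\{s\le3s_1/4\}$, equal to $1$ where $x\in G_1$, $s\le s_1/2$ and $d_\partial\ge2s^{1+\kappa}$. Since $K_je_j=0$ on $\partial\Omega$, the gradient bound gives $|(1-\chi_*)K_je_j|\le C_Ns^{N+\kappa}\rho_j$ in $G_1\times\{s<s_1/2\}$. We put the restriction of this term into $\mathcal Re$. The remaining data are $e_j'=\chi_*K_je_j$.

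Step 2. We decompose the remaining data.

Put $b'=\chi_{N_1}e_1'/\phi_1\in s^N\Sigma(1)$ into $b$. This leaves
\[
h_1=(1-\chi_{N_1})e_1'\qquad\mbox{and}\qquad g_1=e_2'-b'\phi_2\in s^N\Sigma(\rho_2)
\]
in the first and second equations.

Let $\mathcal V=\partial_t+s^{-1}\Xi\cdot\nabla$, and solve $\mathcal V^*g_2=\phi_1g_1$ with $g_2=0$ at $s=s_1$. The forward flow of $\mathcal V$ preserves $Q$, so $g_2$ is supported in $Q$. By Lemma \ref{weights}$(d)$,
\[
\mathcal V(\rho_1\rho_2)\ge cs^{-2}\rho_1\rho_2\quad\mbox{on }Q.
\]
The spatial derivatives of $g_2$ up to any given order solve a linear system along the flow, with coefficients $O(s^{-1})$. After division by $s^{N'}\rho_1\rho_2$, for any $N'$, this system has damping at least $cs^{-2}-Cs^{-1}$. Gronwall's inequality bounds these derivatives, and the equation then bounds the time derivatives. Thus $g_2\in s^N\Sigma(\rho_1\rho_2)$.

Let $R_1=I-\phi_1\ell$ and $R_2=\mathcal V\ell$. Then
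\[
R_1\phi_1=R_2\phi_1=0,\qquad g_1=R_1^*g_1+R_2^*g_2.
\]
For an integer $N_2$ chosen in Step 4, split $g_1=g+h_2$, where
\[
g=\sum_{i=1}^2R_i^*(\chi_{N_2}g_i),\qquad h_2=\sum_{i=1}^2R_i^*\big((1-\chi_{N_2})g_i\big).
\]

Step 3. We solve for the data $(0,g)$.

The operators $\mu\mapsto R_i(\phi_1\mu)$ annihilate constants. Apply $(c_1)$ and take adjoints. This gives
\[
\phi_1g=X^*f'+E^*f'',\qquad f',f''\in s^N\Sigma(\rho_1\rho_2),
\]
with $f'$ and $f''$ supported in $Q\cap\operatorname{supp}\chi_{N_2}$. Add to $w_1$, $w_2$ and $b$ the functions
\[
w_1''=\frac{f'+f''}{2\phi_2},\qquad w_2''=\frac{f'-f''}{2\phi_1},\qquad b''=-\frac{L_1w_1''}{\phi_1}.
\]
We have $w_j''\in s^N\Sigma(\rho_j)$ and $b''\in s^N\Sigma(1)$. Clearly $L_1w_1''+b''\phi_1=0$. By (\ref{identity}),
\[
L_2w_2''+b''\phi_2=g+\frac{w_2''L_1\phi_1-w_1''L_2\phi_2}{\phi_1}=g+O(s^\infty\rho_2).
\]
The error goes into $\mathcal Re$.

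Step 4. We treat $h_1$ and $h_2$, whose supports have small measure.

Put $J_jh_j$ into $w_j$ and $K_jh_j$ into $(\mathcal Re)_j$. The kernel bound and (\ref{small}) give
\[
|K_1h_1|\le C_Ns^{N-d-2+\gamma N_1}\rho_1\le C_Ns^{N+1}\rho_1.
\]
In $K_2h_2$, integrate by parts so that $R_1$ and $R_2$ act on the kernel. No derivative of $\chi_{N_2}$ remains. Thus
\[
|K_2h_2|\le C_{N,N_2}\,s^{N-C_1+\gamma N_2}\rho_2,
\]
where $C_1$ is independent of $N$ and $N_2$. Choose $N_2$ with $\gamma N_2\ge C_1+1$. All the operations above are linear and independent of $N$, so the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{charge}}

Step 1. We construct exact solutions, allowing a small source.

Fix $N=2N_0+1$, and let $\mathcal O=G_1\times\{0<s<s_0\}$ with $s_0<s_1/2$. Let $f=(f_1,0)$ be supported over $G$ and vanish near $s=0$, with $[f]_N\le1/2$. Consider the equation
\begin{equation}\label{fixed}
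e=\mathbf 1_{\mathcal O}\big(f+\mathcal Re-b(e)w(e)-(L_1\phi_1,L_2\phi_2)\big).
\end{equation}
By Lemma \ref{linear} and (\ref{size}), the last three terms on the right, restricted to $\mathcal O$, have norms and Lipschitz constants $O(s_0^\kappa)$ on the unit ball of $\mathcal X_N$. Fix $s_0$ small. Then (\ref{fixed}) has a unique solution in that ball, and it is a Lipschitz function of $f$.

If $e\in\mathcal X_{N'}$ with $N'\ge N$, then (\ref{fixed}) gives $e\in\mathcal X_{N'+\kappa}$. So $e$ lies in every $\mathcal X_{N'}$. Consequently $w(e)$ lies in every $\mathcal X_{N'}$, and $b^f\triangleq b(e)=O(s^\infty)$. The functions $v_j^f=\phi_j+w_j(e)$ vanish on $\partial\Omega$ and satisfy
\[
(L_1+b^f)v_1^f=f_1,\qquad(L_2+b^f)v_2^f=0\qquad\mbox{in }\mathcal O.
\]

Step 2. We choose $f$ so that the pairing has a nonzero limit.

Let $\chi(x)$ equal $1$ near $\overline G$ and vanish in $\Omega\setminus G_1$, with $\nabla\chi$ compactly supported in $G_1\setminus\overline G$. Put $I_f(t)=\int_\Omega\chi^2v_1^fv_2^f\,dx$. Then
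\begin{equation}\label{flux}
I_f'=\int_Gf_1v_2^f\,dx-\int_\Omega\nabla(\chi^2)\cdot\big(v_2^f\nabla v_1^f-v_1^f\nabla v_2^f\big)\,dx.
\end{equation}
By Lemma \ref{weights}$(b)$ and Lemma \ref{known}$(i)$,
\begin{equation}\label{collar}
|v_j^f|+|\nabla v_j^f|\le Ce^{-c/s}\quad\mbox{on }\operatorname{supp}\nabla\chi,\ \mbox{ for }s\le s_0/2,
\end{equation}
uniformly in $f$. Hence $I_f$ has a limit $I_f(T)$ as $t\to T$.

Take a ball $\mathbb B\Subset G$ on which $U_2-U_1\ge c$. For small $h$, let $Z_h$ be the subset of $\mathbb B\times\{h<s<2h\}$ where $|\Lambda|>2s^{N_1}$. By (\ref{small}), $|Z_h|\ge ch$. By $(c_1)$ and Step 1, $|v_2^0|\ge h^C\rho_2$ on $Z_h$. Define
\[
f^h=\Big(\frac{\mathbf 1_{Z_h}}{|Z_h|\,v_2^0},\,0\Big).
\]
Since $\rho_1\rho_2\ge e^{c/h}$ on $Z_h$, we have $[f^h]_N\le h^{-C}e^{-c/h}$. The Lipschitz dependence on $f$ then gives $v_2^{f^h}/v_2^0\to1$, uniformly on $Z_h$. Therefore $\iint f_1^hv_2^{f^h}\to1$ as $h\to0$.

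Also $b^{f^h}\to b^0$ and $v_j^{f^h}\to v_j^0$, uniformly on compact time intervals. By interior regularity, the gradients converge on $\operatorname{supp}\nabla\chi$. Integrate (\ref{flux}) over $0<s<s_0/2$, and use (\ref{collar}) and dominated convergence. We obtain
\[
I_{f^h}(T)\longrightarrow I_0(T)+1.
\]
So $I_f(T)\ne0$, either for $f=0$ or for some $f=f^h$.

Fix this $f$, and take $s_2<s_0/2$ such that $f=0$ for $s\le s_2$. Put $b=b^f$, $y_1=\chi v_1^f$ and $y_2=\chi v_2^f/I_f(T)$. Properties $(i)$ and $(iii)$ hold by construction. Property $(ii)$ follows from (\ref{collar}) and Lemma \ref{weights}$(b)$. \hfill$\Box$

\section{Proof of main results}

\subsection{Proof of Theorem \ref{pos}}

Fix $T>0$, and let $N_-$ be the left limit of $N(\cdot,\bm y_0)$ at $T$. Take $T_i\uparrow T$. By (\ref{sup}), there are adjoint solutions $\bph_i$ on $[0,T_i]$ with $\|\bm g_{\bph_i}\|_q\le1$ and $-\langle\bm z_0,\bph_i(0)\rangle\to N_-$. By Lemma \ref{known}$(ii)$, they are eventually bounded on each compact subinterval of $[0,T)$. Weak compactness and a diagonal argument give $\bph\in\mathcal Z_T$ with
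\[
\|\bm g_{\bph}\|_q\le1,\qquad-\langle\bm z_0,\bph(0)\rangle=N_->0.
\]
If $\bm g_{\bph}(t)=\bm0$ for some $t<T$, then $\bph(t)=\bm0$ by Lemma \ref{known}$(iv)$, and so $\bph(0)=\bm0$. Hence $\bm g_{\bph}(t)\ne\bm0$ for all $t<T$.

Let $\bm u$ be any optimal control of $(NP)_T^{\bm y_0}$. By Proposition \ref{nocharge},
\[
N(T,\bm y_0)\le N_-=\int_0^T\langle\bm u,\bm g_{\bph}\rangle\,dt\le\|\bm u\|_p\|\bm g_{\bph}\|_q\le N(T,\bm y_0).
\]
Thus $N(\cdot,\bm y_0)$ is left continuous, and $\|\bm g_{\bph}\|_q=1$. Equality in H\"older's inequality gives
\[
\bm u(t)=N(T,\bm y_0)\|\bm g_{\bph}(t)\|^{q-2}\bm g_{\bph}(t)\quad\mbox{for a.e. }t<T.
\]
So $\bm u$ is unique, and it is nonzero at almost every $t<T$. In particular, no control admissible before $T$ is optimal for $(NP)_T^{\bm y_0}$. Therefore $N(\cdot,\bm y_0)$ is strictly decreasing. With Lemma \ref{dual}, it is a homeomorphism onto $(M(\bm y_0),+\infty)$.

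Finally, a control of norm at most $M$ is admissible at $T$ exactly when $N(T,\bm y_0)\le M$. If $M\le M(\bm y_0)$, there is no such $T$. Otherwise the least such $T$ is the solution $T^*$ of $N(T^*,\bm y_0)=M$, and the two problems have the same optimal controls. \hfill$\Box$

\subsection{Proof of Theorem \ref{neg}}

Take $b,y_1,y_2$ from Proposition \ref{charge}. For small $s_3$, put $a=\vartheta(s/s_3)b$ for $0<s<s_3$ and $a=0$ otherwise. Since $b$ vanishes to infinite order at $T$, the function $a$ is smooth, and $\|a\|_{C^r}\to0$ as $s_3\to0$. Fix $s_3$ so that $a$ has the required size and support.

On $0<s\le s_3/2$ we have $a=b$. There, let $y_3$ be the Dirichlet solution of
\[
(L_2+a)y_3=(L_2+a)y_2,\qquad y_3(T)=0.
\]
It is bounded. Let $\bm\xi\in\R^{n-1}$ be a unit vector, and let $(DB)^+$ be a right inverse of $DB$. Since $\widetilde A=\widetilde A_0+aI$, the functions
\[
\overline{\bm z}=y_1e^{-t\widetilde A_0}\bm\xi,\qquad
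\overline{\bm u}=\big((L_1+a)y_1\big)(DB)^+e^{-t\widetilde A_0}\bm\xi,\qquad
\bph=(y_2-y_3)e^{t\widetilde A_0^\top}\bm\xi
\]
solve the equations in (\ref{red}) and (\ref{adj}) near $T$. Continue $\bph$ down to $t=0$. Then $\|\bm g_{\bph}\|_\infty<\infty$. As $t\to T$,
\[
\|\overline{\bm z}(t)\|+\|\overline{\bm u}(t)\|\to0,\qquad\langle\overline{\bm z}(t),\bph(t)\rangle\to1.
\]

Let $\delta'>0$. Choose $t_1<T$ such that $\|\overline{\bm u}(t)\|<\delta'$ on $(t_1,T)$ and $\langle\overline{\bm z}(t_1),\bph(t_1)\rangle>1/2$. By Lemma \ref{known}$(iii)$, the uncontrolled evolution from $0$ to $t_1$ has dense range. Choose $\bm z_0$ whose uncontrolled state at $t_1$ is very close to $\overline{\bm z}(t_1)$. Then $\langle\bm z_0,\bph(0)\rangle>1/2$. By Lemma \ref{known}$(ii)$ and duality, the difference of the two states can be driven to zero on $(t_1,T)$ by a control with $\|\cdot\|_\infty<\delta'$. Adding $\overline{\bm u}$ on $(t_1,T)$ gives a control admissible at $T$ with $\|\cdot\|_\infty\le2\delta'$.

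On the other hand, a control $\bm u$ admissible at some $T'<T$ satisfies (\ref{pair}) with this $\bph$. So $\|\bm u\|_p\|\bm g_{\bph}\|_q>1/2$.

Take $\bm y_0$ with $D\bm y_0=\bm z_0$. We have shown that $N(T,\bm y_0)\le C\delta'$ and $N(T',\bm y_0)\ge c$ for all $T'<T$, with $C$ and $c$ independent of $\delta'$ and $p$. Multiplying $\bm y_0$ by $2/c$ and taking $\delta'$ small gives (\ref{jump}). \hfill$\Box$

\subsection{End of the proof}

By Theorem \ref{pos}, statement $(i)$ of Theorem \ref{main} implies $(ii)$--$(v)$.

Suppose that $(i)$ fails. Take $A$ and $\bm y_0$ from Theorem \ref{neg} with $\delta=1/2$. Then $(v)$ fails, and $T(1,\bm y_0)=T$. An optimal control $\bm u$ of $(NP)_T^{\bm y_0}$ is optimal for $(TP)_1^{\bm y_0}$ and has norm less than $1/2$. So $(ii)$ fails.

Next take a nonzero $\bm v\in C_c^\infty(\omega\times(0,T))^{n-1}$, and put
\[
\bm u'=(DB)^+(\partial_t-\Delta+\widetilde A)\bm v\ne\bm0.
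\]
Every control $\bm u+\lambda\bm u'$ is admissible at $T$, and one of them has norm $1$. That one is optimal for $(TP)_1^{\bm y_0}$, differs from $\bm u$, and is not optimal for $(NP)_T^{\bm y_0}$. So $(iii)$ and $(iv)$ fail. This proves Theorem \ref{main}. \hfill$\Box$

\medskip
It remains to justify Remark \ref{rem}$(b)$. By the Hahn--Banach theorem, $Y_{T,q}=Z_{T,q}$ means that (\ref{pair}) holds on $\mathcal Z_T$ for all controls admissible at $T$ with $\bm z_0=\bm0$. Subtracting a control admissible at $T/2$ removes the restriction on $\bm z_0$. For unions of balls this is Proposition \ref{nocharge}. In every other case it is violated by the small control found in the proof of Theorem \ref{neg}.

\end{document}
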